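# The sample size cost of tuning independent shrinkage priors to a Beta distribution on R-square

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Bondell tune a shrinkage prior by bringing its induced distribution of $R^2$ close to a Beta$(a,b)$ target. They also prove that a Dirichlet-Laplace posterior is consistent with $q=o(n/\log n)$ nonzero coefficients among $p=o(n)$, and leave open whether this condition is necessary. We show that it is, and that accurate tuning forces a barrier of this kind on every prior with independent standardized coefficients. Let $q\to\infty$, let $\delta\to0$ bound the Kolmogorov distance to the target, and put $\Lambda=\log(p/q)+\min\{a^{-1}\log(1/\delta),\log q\}$. For well-conditioned fixed designs with $p=o(n)$, consistency at all $q$-sparse signals requires $q\Lambda=o(n)$. For standard Gaussian designs, Gaussian errors of unknown variance, $p$ at most polynomial in $n$, and signals of equal magnitude with true $R^2=r$, the critical sample size is exactly $2q\Lambda/\log\{1/(1-r)\}$. At any fixed fraction of this size, every tuned symmetric i.i.d. prior gives a posterior for $R^2$ that concentrates at zero. At any fixed larger multiple, an explicit tuned prior is consistent.

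## 1 Introduction

Prior specification is difficult in a regression with many predictors. We study the model
$$Y=X\beta+\varepsilon,\tag{1}$$
with $n$ observations, $p$ predictors, error variance $\sigma^2$, and $q$ nonzero true coefficients. Common continuous priors for sparse $\beta$ include the Laplace (Park and Casella, 2008), the horseshoe (Carvalho et al., 2010) and the Dirichlet-Laplace (DL; Bhattacharya et al., 2015). Each has a hyperparameter that sets the overall amount of shrinkage.

Zhang and Bondell (2018) proposed to choose this hyperparameter through the coefficient of determination. Write $\eta=\beta/\sigma$, let $G$ be the sample or population second moment matrix of the predictors, and put
$$W=\eta^TG\eta,\qquad R^2=W/(1+W).\tag{2}$$
They fix the hyperparameter at the value that brings the prior distribution of $R^2$ closest to Beta$(a,b)$, in place of giving it a hyperprior. In all three families that they tune, the $\eta_j$ are then independent. They also prove posterior consistency for a DL prior when $p=o(n)$ and $q=o(n/\log n)$, and ask whether the sparsity condition can be weakened.

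Sufficient conditions for consistency are available for many shrinkage priors (Armagan et al., 2013; Song and Liang, 2023), and for hierarchical priors built on $R^2$ (Zhang et al., 2022; Aguilar et al., 2026). Negative results mostly concern particular families: the Laplace prior (Castillo et al., 2015), $g$-priors (Sparks et al., 2015), or hyperpriors that shrink too strongly (Wakayama, 2026). The closest result that we know for a whole class of priors is due to Finocchio and Schmidt-Hieber (2020). In a sequence model with a fixed fraction of unknown means, they show that every fixed i.i.d. prior gives an inconsistent posterior for the variance, and that a hierarchical prior repairs this. Our priors may change with $n$, and the failure already occurs for $p=o(n)$, where least squares is consistent.

In this paper we determine what accurate tuning costs. Suppose that the $\eta_j$ are independent and that $R^2$ is within Kolmogorov distance $\delta\to0$ of the target. With $q\to\infty$, define
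$$t=\max\{\delta^{1/a},1/q\},\qquad \Lambda=\log\frac{p}{qt}=\log\frac pq+\min\Big\{\frac1a\log\frac1\delta,\ \log q\Big\}.\tag{3}$$
For well-conditioned fixed designs with $p=o(n)$, no such prior is consistent at all $q$-sparse vectors unless $q\Lambda=o(n)$. The same argument shows that the DL condition of Zhang and Bondell is necessary.

For standard Gaussian designs with Gaussian errors, unknown $\sigma$ and $\log p=O(\log n)$, we also find the constant. If the nonzero coefficients have equal magnitude and the true $R^2$ is $r$, the critical sample size for the class of all such priors is
$$n^*=\frac{2q\Lambda}{\log\{1/(1-r)\}}.\tag{4}$$
With $\log(p/q)$ in place of $\Lambda$, this is the all-or-nothing threshold of Reeves et al. (2019), proved there for sufficiently sparse binary signals at a large signal-to-noise ratio. The second term of (3) is therefore the price of tuning.

Section 2 recalls the tuning method. Section 3 explains the obstruction and constructs a prior that attains the bound. Section 4 states the main results, and Section 5 applies them to the DL and normal priors. Proofs are collected in the Appendix.

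## 2 Background

The target $R^2\sim\text{Beta}(a,b)$ is equivalent to $W$ having the beta prime distribution function $F$, with density proportional to $x^{a-1}(1+x)^{-a-b}$. We keep $a,b>0$ fixed. Zhang and Bondell suggest the Kolmogorov-Smirnov discrepancy, so we define the *tuning error* of a prior $\Pi$ as
$$\sup_x|\Pi(W\le x)-F(x)|.\tag{5}$$
A *product prior* is one under which $\eta_1,\dots,\eta_p$ are independent. They need not be symmetric or identically distributed, and their laws may depend on $n$. A sequence of product priors is *$\delta_n$-tuned* if its tuning error is at most $\delta_n$ for all large $n$. We allow $\delta_n=0$, in which case $\Lambda=\log p$.

The DL prior with concentration $\alpha$ is a product prior, since it can be written as
$$\eta_j\mid\xi_j\sim\text{DE}(\xi_j),\qquad \xi_j\overset{iid}{\sim}\text{Ga}(\alpha,1/2),\tag{6}$$
where DE$(\xi)$ is the Laplace law with scale $\xi$ and $1/2$ is a rate (Bhattacharya et al., 2015). The normal and Laplace priors with a fixed scale are also product priors. A hyperprior on a global scale generally destroys independence.

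Throughout, $q=q_n\to\infty$, $q\le p=p_n$ and $\delta=\delta_n\to0$. Hence $t\to0$ and $\Lambda\to\infty$.

## 3 Accurately Tuned Product Priors

### 3.1 Motivation

The following heuristic leads to (3). The target gives probability of order $x^a$ to $\{W\le x\}$, and a tuned prior must do the same down to $x$ of order $t$. A sum of many small independent terms is concentrated. So the coefficients of size $q^{-1/2}$ can contribute only about $t$ to $W$, and the prior can contain only about $qt$ of them. A typical coordinate has this size with probability about $qt/p=e^{-\Lambda}$. A signal with $q$ such coordinates then costs $q\Lambda$ in log prior mass, while its gain in log likelihood over the empty model is $n\ell(r)$, where
$$\ell(r)=-\tfrac12\log(1-r).$$

### 3.2 A Prior Attaining the Bound

We now insert of order $qt$ small coefficients into a prior while moving the law of $\|\eta\|^2$ by only $O(t^a)$. As in Polson and Scott (2012), the prior is built from increments of a subordinator.

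The beta prime law is a generalized gamma convolution (Bondesson, 1992, Chapter 5). In particular, its Laplace transform is
$$\exp\Big\{-\int_0^\infty(1-e^{-sx})\,\nu(dx)\Big\},\qquad \nu(dx)=k(x)\,dx/x,\tag{7}$$
where $k$ is strictly positive and nonincreasing. If $t=1/q$, set $\nu^*=\nu$. Otherwise $t=\delta^{1/a}$, and we set
$$\nu^*=\nu+\nu_1-\nu_2,\qquad \nu_1(dx)=c_0tq^2e^{-qx}dx,\qquad \nu_2(dx)=t^{-1}P(x/t)\,1\{t\le x\le2t\}\,dx.\tag{8}$$
Here $c_0>0$ is a small constant. With $m=\lceil a\rceil$, $P$ is the polynomial of degree less than $m$ for which $\nu_1$ and $\nu_2$ have the same moments of orders $1,\dots,m$. The measure $\nu_1$ supplies the small coefficients, and $\nu_2$ cancels their effect on the total.

Let $V_1,\dots,V_p$ be i.i.d., with Laplace transform (7) and $\nu^*/p$ in place of $\nu$. Let $\Pi^*$ be the law of $\eta_j=\pm\sqrt{V_j}$ with independent fair signs.

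**Theorem 1.** *For a suitable $c_0=c_0(a,b)$ and all large $n$, the prior $\Pi^*$ is well defined and $\sup_x|\Pi^*(\|\eta\|^2\le x)-F(x)|\le\delta/2$. For all $\epsilon,B>0$ there is $C$ such that, for large $n$,*
$$\Pi^*(\|\eta-v\|\le\epsilon)\ge\exp(-q\Lambda-Cq)\quad\text{whenever }\|v\|_0\le q,\ \|v\|\le B.\tag{9}$$

## 4 Asymptotic Theory

Posteriors are computed from the Gaussian likelihood. The true parameters are $\beta^0$ and a fixed $\sigma_0>0$. We assume (A1), together with one of (A2) and (A3).

- **(A1)** Under the prior, $\sigma$ is independent of $\eta$ and has a fixed, positive, continuous probability density on $(0,\infty)$.
- **(A2)** *Fixed design.* The errors are i.i.d. from a fixed law with mean zero and variance $\sigma_0^2$, and $p=o(n)$. The eigenvalues of $G=X^TX/n$ lie in a fixed interval $[d_{\min},d_{\max}]\subset(0,\infty)$. The prior of $\eta$ may depend on $X$.
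- **(A3)** *Gaussian design.* The entries of $X$ and $\varepsilon/\sigma_0$ are independent standard normal variables, $G=I_p$, and $\log p=O(\log n)$. The prior does not depend on $X$.

Assumption (A2) is the setting of the posterior consistency theorems of Zhang and Bondell. Assumption (A3) permits $p\gg n$, with tuning based on the population $R^2$.

For $0<r<1$, let $\mathcal B_n(r)$ be the set of $\beta^0$ that have exactly $q$ nonzero entries, all of equal magnitude, and whose true $R^2$ equals $r$. At a sequence $\beta^0$, we say that the posterior

- is *consistent* if $\Pi(\|\beta-\beta^0\|>\epsilon\mid Y,X)\to0$ for every $\epsilon>0$;
- *misses* $\beta^0$ if $\Pi(\|\beta-\beta^0\|\le\epsilon\mid Y,X)\to0$ for some $\epsilon>0$;
- *collapses* if $\Pi(R^2>\epsilon\mid Y,X)\to0$ for every $\epsilon>0$.

All three limits are in probability.

### 4.1 Posterior Consistency: Fixed Designs

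**Theorem 2.** *Assume (A1) and (A2), and fix $0<r<1$.*

*(i) If $\liminf q\Lambda/n>\ell(r)$, the posterior of every $\delta_n$-tuned prior misses some sequence in $\mathcal B_n(r)$.*

*(ii) If $q\Lambda/n\to\infty$, the posterior of every $\delta_n$-tuned prior collapses at some sequence in $\mathcal B_n(r)$.*

*(iii) Suppose that $q\Lambda=o(n)$, and that either $G$ is diagonal or $\delta_np^{1/3}\to\infty$. Then some $\delta_n$-tuned prior is consistent at every sequence with at most $q$ nonzero entries and true $R^2$ bounded away from one.*

*The same holds when $\sigma=\sigma_0$ is known, with $\ell(r)$ in (i) replaced by $r/\{2(1-r)\}$.*

Since $r$ can be arbitrarily small in (i), consistency at all $q$-sparse vectors requires $q\Lambda=o(n)$. Here $q\log(p/q)\le p=o(n)$, so the requirement is
$$q\min\{\log(1/\delta),\log q\}=o(n).$$
If the tuning error is at most a negative power of $n$, this is the condition $q=o(n/\log n)$. No choice of spike, tails or asymmetry in the marginal priors avoids it.

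### 4.2 The Exact Threshold: Gaussian Designs

**Theorem 3.** *Assume (A1) and (A3), fix $0<r<1$, and suppose that $q\Lambda/n\to\kappa\in(0,\infty)$.*

*(i) If $\kappa>\ell(r)$, the posterior of every $\delta_n$-tuned prior misses some sequence in $\mathcal B_n(r)$.*

*(ii) If $\kappa>\ell(r)$, the posterior of every $\delta_n$-tuned prior with symmetric i.i.d. coordinates collapses at every sequence in $\mathcal B_n(r)$.*

*(iii) If $\kappa<\ell(r)$, some $\delta_n$-tuned prior with symmetric i.i.d. coordinates is consistent at every sequence in $\mathcal B_n(r)$. One may take $\Pi^*$, constructed for a possibly smaller $\delta_n$.*

The boundary $\kappa=\ell(r)$ is the sample size (4). For example, let $q\asymp p^\gamma$ with $0<\gamma<1$. A tuning error of $1/\log p$ is asymptotically free, whereas exact tuning multiplies the critical sample size by $1/(1-\gamma)$. At $\gamma=0.9$, exact tuning requires ten times as many observations.

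## 5 Consequences for Tuning Hyperparameters

The negative results use tuning only through a lower bound on the prior probability of small $R^2$. The DL prior satisfies this bound, as if $\delta=0$, whenever $p\alpha_n=O(1)$. This includes the value $\alpha_n=C/(pn^\rho\log n)$ in Theorem 2 of Zhang and Bondell. It also includes the value minimizing (5), which the Appendix shows to satisfy $p\alpha_n\asymp1$.

**Corollary 1.** *Assume (A2), with $\sigma$ known or satisfying (A1), and use the DL prior with $p\alpha_n=O(1)$. If $\limsup q\log n/n>0$, then for some $r$ the posterior is inconsistent at a sequence in $\mathcal B_n(r)$. If $q\log n/n\to\infty$, then for every $r\in(0,1)$ it collapses at a sequence in $\mathcal B_n(r)$.*

These sequences have bounded entries. Thus the condition $q=o(n/\log n)$ in their Theorem 2 cannot be weakened.

**Corollary 2.** *Assume (A1) and (A3), use the DL prior with $p\alpha_n\asymp1$, and let $q\log p/n\to\kappa\in(0,\infty)$. At every sequence in $\mathcal B_n(r)$, the posterior collapses if $r<1-e^{-2\kappa}$ and is consistent if $r>1-e^{-2\kappa}$.*

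The tuned DL prior therefore pays the full price of exact tuning, whatever tuning error it actually achieves.

For the normal prior $\eta\sim N(0,\gamma_n^{-1}I_p)$, the necessity question is settled by the usual ridge calculation. Under (A2) with known $\sigma$, the bias of the posterior mean has norm of order $\min(\gamma_n/n,1)\|\beta^0\|$. Its stochastic error and the posterior spread are $O_P(\sqrt{p/n})$. Consistency at all $q$-sparse vectors with bounded entries is therefore equivalent to $q\gamma_n^2=o(n^2)$, while Theorem 1 of Zhang and Bondell assumes $q\gamma_n=o(n)$. The normal prior escapes our lower bound because $W/E(W)\to1$, so its tuning error is at least $1/2-o(1)$.

Under (A2), a hyperprior removes the cost entirely. Let $\eta=\sqrt V\,G^{-1/2}U$, with $V\sim F$ and $U$ independent and uniform on the unit sphere. Its tuning error is zero. For $p>2a$ it is a scale mixture of $N(0,G^{-1})$, because a Ga$(a,1)$ variable is a Beta$(a,p/2-a)$ variable times an independent $\chi^2_p/2$. It gives mass at least $e^{-Cp}=e^{-o(n)}$ to each ball of fixed radius and bounded centre. The proof of Theorem 2(iii) then gives consistency without any sparsity, whenever the true $R^2$ is bounded away from one.

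## 6 Discussion

For product priors, matching a distribution on $R^2$ competes with learning many moderate coefficients, and (3) measures the conflict. The constant in (4) is proved to be exact only for standard Gaussian designs and signals of equal magnitude. For general well-conditioned fixed designs, the upper bound matches in order, under the conditions of Theorem 2(iii). The prior $\Pi^*$ uses $q$, and we do not claim that it is a normal scale mixture. The results concern the posterior itself, and do not address the credible region selection step that Zhang and Bondell apply to it.

## Appendix: Proofs

Positive constants $c,C$ do not depend on $n$ and may change from line to line. Inequalities are asserted for large $n$, and "w.h.p." means with probability tending to one. Under (A3), put $d_{\min}=d_{\max}=1$. We use Chernoff's bound: if $U_j\in[0,1]$ are independent and $\sum EU_j\le\mu$, then
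$$\Pr\Big(\sum U_j\ge x\Big)\le(e\mu/x)^x,\qquad x>0.\tag{10}$$

**Lemma 1.** *A $\delta_n$-tuned prior satisfies, for some constants $K,A>0$,*
$$\Pi(W\le Kt)\ge t^A.\tag{11}$$
*Every product prior satisfying (11) satisfies, for each fixed $B>0$,*
$$\sum_jE\min(\eta_j^2,B/q)\le Ct\log(1/t).\tag{12}$$

*Proof.* We have $F(x)\ge cx^a$ on $[0,1]$ and $\delta\le t^a$. Taking $cK^a\ge2$ gives (11) with $A=a$. Next, $1-e^{-y}\ge\min(y,1)/2$ for $y\ge0$. By independence, for $x>0$,
$$\exp\Big\{-\frac1{2x}\sum_jE\min(\eta_j^2,x)\Big\}\ge Ee^{-\|\eta\|^2/x}\ge e^{-Kt/(d_{\min}x)}\,t^A.$$
Take logarithms and put $x=B/q\le Bt$. ∎

**Proof of Theorem 1**

*Tuning error.* If $\nu^*=\nu$, then $\sum V_j\sim F$ exactly. Otherwise $t=\delta^{1/a}>1/q$, and
$$\int x^i\nu_1(dx)=c_0\,i!\,tq^{1-i}\le c_0\,i!\,t^i,\qquad i\ge1.$$
The equations $\int_1^2y^iP(y)\,dy=t^{-i}\int x^i\nu_1(dx)$, $1\le i\le m$, have a fixed nonsingular Gram matrix. Hence $\sup_{[1,2]}|P|\le Cc_0$. The density of $\nu$ on $[t,2t]$ is at least $k(1)/(2t)$. For small $c_0$ we get $\nu-\nu_2\ge0$, so $\nu^*$ is a Lévy measure and $\nu^*\ge\nu_1$.

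Let $\varphi$ be the characteristic function of $F$. That of $\sum V_j$ is $\varphi e^\Delta$, where $\Delta(s)=\int(e^{isx}-1)(\nu_1-\nu_2)(dx)$. The matched moments and Taylor's formula give $|\Delta(s)|\le Cc_0|ts|^{m+1}$. Also $\operatorname{Re}\Delta\le2\int_1^2|P|\le1$ for small $c_0$.

The law $F$ is that of a ratio $\Gamma_a/\Gamma_b$ of independent standard gamma variables. Thus $|\varphi(s)|=|E(1-is/\Gamma_b)^{-a}|\le C|s|^{-a}$. By Fourier inversion, the Kolmogorov distance is at most
$$\frac1\pi\int_0^\infty\frac{|\varphi(s)|\,|e^{\Delta(s)}-1|}{s}\,ds\le C\int_0^\infty s^{-a-1}\min\{c_0(ts)^{m+1},1\}\,ds\le Cc_0^{a/(m+1)}t^a.$$
Here $C$ does not depend on $c_0$, so the bound is at most $\delta/2$ for small $c_0$.

*Prior mass.* Let $S$ be a set of size $q$ containing the support of $v$. Put $u=\epsilon/(4\sqrt q)$ and $D_j=[(|v_j|+u)^2,(|v_j|+2u)^2]$.

The variable $V_j$ is the sum of the points of a Poisson process with intensity $\nu^*/p$. Consider the event that exactly one point lies in $D_j$ and the other points sum to less than $u^2$. Since $D_j\subset[u^2,\infty)$, its probability is $p^{-1}\nu^*(D_j)\Pr(V_j<u^2)$. On this event, with the correct sign, $|\eta_j-v_j|\le3u$.

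Lemma 1 with $G=I_p$ gives $\Pr(V_j\ge u^2)\le C(q/p)\,t\log(1/t)\le1/2$. Also $\sum_{j\notin S}V_j\le\epsilon^2/4$ with probability at least $F(\epsilon^2/4)-\delta\ge c$. As $9qu^2+\epsilon^2/4<\epsilon^2$,
$$\Pi^*(\|\eta-v\|\le\epsilon)\ge c\prod_{j\in S}\frac{\nu^*(D_j)}{4p}.$$
If $qt=1$, then $\nu^*(D_j)\ge cu/(|v_j|+2u)\ge ce^{-|v_j|/u}$, and $\sum|v_j|/u\le Cq$. If $qt>1$, then $\nu^*(D_j)\ge\nu_1(D_j)\ge c\,qt\,e^{-2qv_j^2}$, and $\sum qv_j^2\le Cq$. In both cases the product is at least $(qt/p)^qe^{-Cq}$. ∎

**The likelihood**

Let $r$ be the true $R^2$ and $\sigma_y^2=\sigma_0^2/(1-r)$. Divide $Y$ by $\sigma_y$, and put $\theta=\beta^0/\sigma_y$, $z=\varepsilon/\sigma_0$ and $h=\sigma_y/\sigma$. Writing $\|v\|_G^2=v^TGv$, we have
$$Y=X\theta+\sqrt{1-r}\,z,\qquad\|\theta\|_G^2=r,\qquad\beta=\sigma_y\eta/h.$$
The true parameter is $h^0=(1-r)^{-1/2}$, $\eta^0=h^0\theta$. The likelihood is proportional to
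$$\mathcal L(\eta,h)=h^n\exp\{n/2-\|hY-X\eta\|^2/2\}.$$
Let $Z(\mathcal A)=\int_{\mathcal A}\mathcal L\,d\Pi$, and let $Z$ be the integral over the whole space. The posterior probability of $\mathcal A$ is $Z(\mathcal A)/Z$.

Define $Q(\eta,h)=(1-r)h^2+\|h\theta-\eta\|_G^2$ and $g=\log h+(1-Q)/2$. With $\psi(x)=(x^2-1)/2-\log x\ge0$,
$$g(\eta,h)=\ell(r)-\psi(h/h^0)-\tfrac12\|h\theta-\eta\|_G^2=-\psi(h)+h\theta^TG\eta-\tfrac12\|\eta\|_G^2.\tag{13}$$
Thus $g(0,1)=0$ and $g\le\ell(r)$. Outside the $\epsilon$-neighbourhood of $(\eta^0,h^0)$ we have $g\le\ell(r)-c_\epsilon$, uniformly for $r$ bounded away from one.

If $\theta^TG\eta\le\rho\|\eta\|_G$ with $\rho^2<1/2$, then $h\theta^TG\eta\le\rho^2h^2+\|\eta\|_G^2/4$. Maximizing over $h$ gives
$$g(\eta,h)\le\ell(2\rho^2)-\|\eta\|_G^2/4.\tag{14}$$
Since $Q$ is homogeneous of degree two, for $s>0$,
$$\|hY-X\eta\|^2\ge s^2nQ(\eta,h)\ \Longrightarrow\ \log\mathcal L(\eta,h)\le n\{g(s\eta,sh)-\log s\}.\tag{15}$$

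The next lemma contains the standard comparison of prior mass with evidence (see Ghosal and van der Vaart, 2017).

**Lemma 2.** *Assume (A2) or (A3), and let $\mathcal A=\mathcal A_n$ be nonrandom. Then $Z(\mathcal A)\le\Pi(\mathcal A)\exp\{n\ell(r)+o_P(n)\}$. If $\|\eta\|$, $h$ and $1/h$ are uniformly bounded on $\mathcal A$, then $Z(\mathcal A)\ge\Pi(\mathcal A)\exp\{n\inf_{\mathcal A}g-o_P(n)\}$.*

*Proof.* Under (A2), $\|z\|^2/n\to1$, and the projection of $z$ on the columns of $X$ has expected squared norm $p=o(n)$. Expanding the square gives
$$\sup_{\eta,h}\Big|\frac{\|hY-X\eta\|^2}{nQ(\eta,h)}-1\Big|=o_P(1).\tag{16}$$
Both claims follow from this and (15).

Under (A3), $\mathcal L(\eta,h)/\mathcal L(\eta^0,h^0)$ has mean one and $\log\mathcal L(\eta^0,h^0)=n\ell(r)+O_P(\sqrt n)$. Markov's inequality gives the first claim. Since $\|hY-X\eta\|^2\sim Q\chi^2_n$, the prior average of $\log\mathcal L$ over $\mathcal A$ has mean at least $n\inf_{\mathcal A}g$ and variance $O(n)$. Jensen's inequality gives the second claim. ∎

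Apply the lower bound near $(0,1)$ and near $(\eta^0,h^0)$, and let the neighbourhoods shrink. Under (A1), for a $q$-sparse truth with $q=o(n)$, this gives
$$Z\ge e^{-o_P(n)}\ \text{ if (11) holds},\qquad Z\ge e^{n\ell(r)-q\Lambda-o_P(n)}\ \text{ if (9) holds}.\tag{17}$$

**Proof of Theorem 2**

(i) Let $u_j=E\min(q\eta_j^2,1)$, and let $S$ index the $q$ smallest $u_j$. By (12),
$$\sum_{j\in S}u_j\le C(q/p)\,qt\log(1/t)\le Cq\Lambda e^{-\Lambda}.$$
Take $\beta^0\in\mathcal B_n(r)$ with support $S$. Then $|\theta_j|\ge c_1/\sqrt q$ on $S$, where $c_1^2=r/d_{\max}$.

On $\{h<e^{-1}\}$ we have $\mathcal L\le e^{-n/2}$, so this set is negligible by (17). On $\mathcal A=\{h\ge e^{-1},\ \|\eta/h-\theta\|\le\epsilon\}$, at least $(1-4\epsilon^2/c_1^2)q$ indices in $S$ satisfy $|\eta_j|\ge c_1/(2e\sqrt q)$. The $j$th of these events has prior probability at most $Cu_j$. By (10),
$$\Pi(\mathcal A)\le\exp\{-(1-4\epsilon^2/c_1^2-o(1))\,q\Lambda\}.$$
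For small $\epsilon$, Lemma 2 and (17) give $Z(\mathcal A)/Z\to0$.

(ii) Let $\omega$ have independent fair signs on a set $S$ of size $q$, and zeros elsewhere. Then
$$E\|G\omega\|_4^4\le3\sum_j\Big(\sum_{i\in S}G_{ij}^2\Big)^2\le3d_{\max}^4\,q.$$
So some $\beta^0\in\mathcal B_n(r)$ has $\|G\theta\|_4^4\le C/q$, and we take this as the truth.

Since $q\log(p/q)=o(n)$, we have $q\log(1/t)/n\to\infty$. By (10) and (12), the set $\{\sum\min(\eta_j^2,1/q)>\epsilon\}$ has prior mass at most $t^{\epsilon q/2}$. It is therefore negligible, by Lemma 2 and (17).

Off this set, at most $\epsilon q$ coordinates exceed $q^{-1/2}$ in magnitude, and the others have total squared norm at most $\epsilon$. Hölder's inequality gives
$$\theta^TG\eta\le C\epsilon^{1/4}\|\eta\|+C\sqrt\epsilon.$$
Fix $w>0$. Where $W\ge w$, (14) applies with $\rho=C\epsilon^{1/4}+C\sqrt{\epsilon/w}$. For small $\epsilon$, (15) and (16) give $\mathcal L\le e^{-nw/8}$ throughout this region, w.h.p. Comparison with (17) proves collapse.

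(iii) Draw $\tilde\eta$ from $\Pi^*$ and put $\eta_j=G_{jj}^{-1/2}\tilde\eta_j$. Let $\tilde G$ be the correlation matrix associated with $G$, so that $\operatorname{tr}\tilde G^2\le Cp$. Write $W=\|\tilde\eta\|^2(1+\xi)$. If $G$ is diagonal, then $\xi=0$. In general, the independent signs and exchangeability give
$$E\xi^2\le\frac{2\operatorname{tr}\tilde G^2}{p(p-1)}\le\frac Cp.$$
Hence $\Pr(|\xi|>p^{-1/3})\le Cp^{-1/3}$. As $xF'(x)$ is bounded, the tuning error is at most $\delta/2+Cp^{-1/3}$. The prior is therefore $\delta_n$-tuned in both cases.

It also satisfies (9), so $Z\ge e^{n\ell(r)-o_P(n)}$, where $r=r_n$ now denotes the true $R^2$. By (13), (15) and (16), w.h.p. $\mathcal L\le e^{n\ell(r)-cn}$ outside any fixed neighbourhood of $(\eta^0,h^0)$. This proves consistency.

If $\sigma$ is known, then $h=h^0$. The first bound in (17) becomes $Z\ge\exp\{ng(0,h^0)-o_P(n)\}$, and $\ell(r)-g(0,h^0)=r/\{2(1-r)\}$. This gives the stated change in (i). In (ii), replace (14) by $g(\eta,h^0)-g(0,h^0)\le(\rho h^0)^2-W/4$. Part (iii) is unchanged. ∎

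**Lemmas for Gaussian designs**

Assume the setting of Theorem 3. Since $\Lambda\to\infty$ and $\Lambda\le\log p$, we have $cn/\log n\le q=o(n)$. Put $L=\log(e+p/n)$. Then $L\le\Lambda$, and so $q=O(n/L)$.

In Lemmas 3–5, the prior has i.i.d. coordinates and satisfies (11), and $\beta^0\in\mathcal B_n(r)$ has support $S$. Define
$$N=\#\{j\in S:|\eta_j|>\sqrt q/n\},\qquad H=\sum_{j\notin S}\min(\eta_j^2,L/n).$$
These are independent under the prior. By (12),
$$\Pi(|\eta_j|>\sqrt q/n)\le\frac{Cn^2t\log(1/t)}{pq}\le C\Lambda^3e^{-\Lambda}.$$
This bound, together with (10) and (12), gives for fixed $\lambda,\epsilon>0$,
$$E_\Pi e^{\lambda\Lambda N}\le\{1+C\Lambda^3e^{(\lambda-1)\Lambda}\}^q,\qquad\Pi(H>\epsilon)\le t^{\epsilon n/(2L)}.\tag{18}$$
In particular, $E_\Pi e^{\Lambda N}=e^{o(n)}$. Splitting $S$ according to the definition of $N$ gives
$$\theta^T\eta\le\sqrt{rN/q}\,\|\eta_S\|+q/n.\tag{19}$$

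For $J\supset S$, let $\eta_J$ equal $\eta$ on $J$ and zero elsewhere. The columns of $X$ outside $J$ are independent of $(X_J,z)$, and Gaussian integration gives
$$E\{\mathcal L(\eta,h)\mid X_J,z\}=\mathcal L(s\eta_J,sh),\qquad s=(1+\|\eta-\eta_J\|^2)^{-1/2}.\tag{20}$$

Let $\mathcal E_J(\zeta)$ be the event that $n^{-1}[X_J,z]^T[X_J,z]$ is within $\zeta$ of the identity in operator norm. The singular values of an $n\times d$ standard Gaussian matrix, $d\le n$, lie within $\sqrt d+y$ of $\sqrt n$ with probability at least $1-2e^{-y^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Since also $q/\sqrt n\to\infty$, the event
$$\mathcal E=\mathcal E_S\big(9\sqrt{q/n}\big)\cap\big\{\big|\|Y\|^2-n\big|\le q\big\}$$
holds w.h.p. It depends only on $(X_S,z)$.

The next lemma uses convexity in the fraction of the support that is found, as in Joseph and Barron (2012) and Reeves et al. (2019).

**Lemma 3.** *For each $\lambda>\ell(r)/\kappa$ there is $C$ such that, for nonrandom $\mathcal A$, w.h.p. $Z(\mathcal A)\le e^{Cq}E_\Pi(e^{\lambda\Lambda N}1_{\mathcal A})$.*

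*Proof.* Apply (20) with $J=S$, and put $v=s\eta_S$ and $h'=sh$. Let $\zeta=9\sqrt{q/n}$ and $\rho=\sqrt{rN/q}+\zeta$. On $\mathcal E$, (19) gives $Y^TXv/n\le\rho\|v\|+q/n$. Hence
$$\frac{\|h'Y-Xv\|^2}{n}\ge h'^2\Big(1-\frac qn\Big)-2h'\Big(\rho\|v\|+\frac qn\Big)+(1-\zeta)\|v\|^2\ge h'^2(1-x)-\frac qn,$$
where $x=2q/n+\rho^2/(1-\zeta)$. For any fixed $r'\in(r,1)$ we have $x\le r'N/q+Cq/n<1$. Maximizing over $h'$ gives $\log\mathcal L(v,h')\le n\ell(x)+q/2$.

The function $\ell$ is increasing, convex and locally Lipschitz, with $\ell(0)=0$. So $n\ell(x)\le n\ell(r')N/q+Cq$. Choose $r'$ with $\ell(r')<\lambda\kappa$. On $\mathcal E$, the conditional mean of $\mathcal L(\eta,h)$ is then at most $e^{\lambda\Lambda N+Cq}$. Integrate over $\mathcal A$ and apply Markov's inequality. ∎

**Lemma 4.** *Let $\epsilon_n\downarrow0$ and $J=J(\eta)=S\cup\{j:\eta_j^2>L/n\}$. On $\{H\le\epsilon_n\}$ we have $\|\eta-\eta_J\|^2\le\epsilon_n$. There are nonrandom $s=s_n(\eta)\le1$, tending to one uniformly on this set, such that for nonrandom $\mathcal A\subset\{H\le\epsilon_n\}$,*
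$$Z(\mathcal A)\le\Pi(\mathcal A)\exp\Big\{n\sup_{\mathcal A}g(s\eta_J,sh)+o_P(n)\Big\}.$$

*Proof.* The definition of $H$ gives the first claim, and also $|J\setminus S|\le d:=\epsilon_nn/L$. The logarithm of the number of possible sets $J$ is at most
$$d\log(e+ep/d)\le Cn\epsilon_n\log(e/\epsilon_n)=o(n),$$
and each has size $o(n)$. By the singular value bound, there is $\zeta_n\to0$ such that w.h.p. all the events $\mathcal E_J(\zeta_n)$ hold.

Put $s=\{(1-\zeta_n)/(1+\|\eta-\eta_J\|^2)\}^{1/2}$. The event $\mathcal E_J(\zeta_n)$ depends only on $(X_J,z)$, so (20) and (15) give
$$E\{1_{\mathcal E_J(\zeta_n)}\mathcal L(\eta,h)\}\le(1-\zeta_n)^{-n/2}\exp\{ng(s\eta_J,sh)\}.$$
Integrate over $\mathcal A$ and apply Markov's inequality. ∎

When $p\gg n$, the second bound in (18) need not be exponentially small in $n$, so (17) must be refined. We combine a second moment bound with concentration, a device going back to Frieze (1990).

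**Lemma 5.** *If the prior is also symmetric, then w.h.p. $Z\ge e^{-Cn/L}$.*

*Proof.* When $p<n$, $L$ is bounded and (17) suffices. Suppose that $p\ge n$. We condition on $(X_S,z)$ and work on $\mathcal E$.

*Restricting the prior.* The event $N=0$ has prior probability at least $2^{-q}$, and on it $\|X\eta_S\|^2\le2q$. The average of $\mathcal L$ over $\pm\eta_S$ is then at least $e^{-q}\mathcal L(\eta-\eta_S,h)$. We may therefore set $\eta_S=0$ at the cost of a factor $e^{-Cq}$.

By (12), $\Pi\{\eta_j^2>L/(6n)\}=o\{n/(pL)\}$. So the event that $\eta_j^2\le L/(6n)$ for all $j\notin S$ has probability at least $e^{-n/L}$. Under the conditional law $\Pi'$, these coordinates are symmetric and i.i.d., with second moment $o(1/p)$. In particular, $\Pi'(\|\eta\|\le1)\ge1/2$.

Define a law $\mu$ as follows. Draw $\eta$ from $\Pi'$ given $\|\eta\|\le1$, draw $u$ independently and uniformly from $[1,1+1/n]$, and set $h=u(1+\|\eta\|^2)^{1/2}$. Given $\eta$, the variable $h$ lies in $[1,2]$ and has density at most $n$. By (A1), and since $q+\log n=O(n/L)$,
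$$Z\ge e^{-Cn/L}Z_\mu,\qquad Z_\mu=\int\mathcal L\,d\mu.$$

*Two moments.* By (20), $E\mathcal L(\eta,h)=\mathcal L(0,u)$, so $EZ_\mu\ge e^{-Cq}$. For two draws from $\mu$, let
$$\rho=\frac{\eta^T\eta'}{\{(1+\|\eta\|^2)(1+\|\eta'\|^2)\}^{1/2}},\qquad|\rho|\le\tfrac12.$$
Let $\phi_\rho$ be the standard bivariate normal density with correlation $\rho$. Integrating row by row, and using $uu'\|Y\|^2\le2n$,
$$\frac{E\{\mathcal L(\eta,h)\mathcal L(\eta',h')\}}{\mathcal L(0,u)\mathcal L(0,u')}=\prod_{i=1}^n\frac{\phi_\rho(uY_i,u'Y_i)}{\phi_0(uY_i,u'Y_i)}\le(1-\rho^2)^{-n/2}\exp\Big(\frac{2n|\rho|}{1-\rho^2}\Big)\le e^{3n|\eta^T\eta'|}.$$
Now use symmetry, the inequality $\cosh y\le1+y^2e^{|y|}/2$, and the bounds $3n|\eta_j\eta_j'|\le L/2$ and $n/p\le4e^{-L}$. They give
$$\frac{EZ_\mu^2}{(EZ_\mu)^2}\le8\prod_{j\notin S}E_{\Pi'\otimes\Pi'}\cosh(3n\eta_j\eta_j')\le8\exp\Big(\frac{9n^2e^{L/2}}{2p}\Big)\le8\exp(18ne^{-L/2}).$$
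By the Paley-Zygmund inequality,
$$\Pr(Z_\mu\ge EZ_\mu/2)\ge\tfrac1{32}\exp(-18ne^{-L/2}).\tag{21}$$

*Concentration.* Define $T\ge0$ by $Z_\mu=2^ne^{n/2}e^{-T^2/2}$. Then $e^{-T^2/2}$ is the integral of $e^{-\|hY-X\eta\|^2/2}$ against the subprobability measure $(h/2)^n\mu$. Let $\langle\cdot\rangle$ denote averaging under $\mathcal L\,d\mu/Z_\mu$. Jensen's inequality gives
$$\exp\big\langle\|hY-X\eta\|^2/2\big\rangle\le\big\langle e^{\|hY-X\eta\|^2/2}\big\rangle\le e^{T^2/2}.$$
The gradient of $T^2/2$ in the columns outside $S$ is $-\langle(hY-X\eta)\eta^T\rangle$. Since $\|\eta\|\le1$, its Frobenius norm is at most $T$. Hence $T$ is 1-Lipschitz, and Gaussian concentration bounds each tail of $T-ET$ at distance $y$ by $e^{-y^2/2}$.

Let $T_0=O(\sqrt n)$ be the value of $T$ that corresponds to $Z_\mu=EZ_\mu/2$. The lower tail and (21) give $ET\le T_0+6\sqrt n\,e^{-L/4}+C$. The upper tail gives $T\le ET+n^{1/4}$ w.h.p. Therefore, w.h.p.,
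$$\log Z_\mu\ge\log(EZ_\mu/2)-C(ne^{-L/4}+n^{3/4})\ge-Cn/L.\qquad∎$$

**Proof of Theorem 3**

(i) The proof of Theorem 2(i) uses only Lemma 1, Lemma 2 and (17). It applies unchanged.

(ii) Choose $\lambda\in(\ell(r)/\kappa,1)$ and fix $\epsilon>0$. By Lemma 3, (18) and the prior independence of $N$ and $H$, w.h.p.
$$Z(H>\epsilon)\le e^{Cq}\,t^{\epsilon n/(2L)},\qquad Z(N>\epsilon q)\le e^{Cq-(1-\lambda)\epsilon q\Lambda}E_\Pi e^{\Lambda N}\le e^{-cn}.$$
The first quantity is $o_P(Z)$ by Lemma 5, because $q=O(n/L)$ and $t\to0$. The second is $o_P(Z)$ by (17). Hence, for some $\epsilon_n\downarrow0$, the posterior concentrates on $\{H\le\epsilon_n,\ N\le\epsilon_nq\}$.

Fix $w>0$, and let $\mathcal A$ be the part of this set where $W\ge w$. On $\mathcal A$, the vector $v=s\eta_J$ of Lemma 4 has $\|v\|^2\ge w/2$. By (19), $\theta^Tv\le o(1)\|v\|$ uniformly on $\mathcal A$. Lemma 4 and (14) give $Z(\mathcal A)\le e^{-nw/8+o_P(n)}$, which is $o_P(Z)$.

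(iii) We prove consistency for every i.i.d. prior that satisfies (9), (11) and
$$\log(1/t)\ge cL.\tag{22}$$
This suffices, for the following reason. Replace $\delta$ by $\min(\delta,e^{-a\epsilon_0L})$, where $\epsilon_0>0$ and $(1+\epsilon_0)\kappa<\ell(r)$. This increases $\Lambda$ by at most $\epsilon_0L\le\epsilon_0\Lambda$, and ensures that $\log(1/t)\ge\min(\epsilon_0L,\log q)\ge cL$. The corresponding $\Pi^*$ satisfies (9) and (11) with the new $t$ and $\Lambda$. Arguing along subsequences, we may again assume that $q\Lambda/n\to\kappa\in(0,\ell(r))$.

By (17), $Z\ge\exp[n\{\ell(r)-\kappa\}-o_P(n)]$. Fix $\epsilon\in(0,1)$ and take $\lambda>\ell(r)/\kappa>1$. By Lemma 3, (18) and (22), w.h.p.
$$Z(H>\epsilon)\le\exp\{(\lambda-1)\kappa n-c\epsilon n+o(n)\},$$
$$Z\{N<(1-\epsilon)q\}\le e^{Cq+(\lambda-1)(1-\epsilon)q\Lambda}E_\Pi e^{\Lambda N}=\exp\{(1-\epsilon)(\lambda-1)\kappa n+o(n)\},$$
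where $c$ does not depend on $\lambda$. As $\lambda\downarrow\ell(r)/\kappa$, the quantity $(\lambda-1)\kappa$ tends to $\ell(r)-\kappa>0$. So both bounds are $o_P(Z)$ for a suitable $\lambda$. For some $\epsilon_n\downarrow0$, the posterior therefore concentrates on $\{H\le\epsilon_n,\ N\ge(1-\epsilon_n)q\}$.

This set has prior mass at most $e^{-(1-\epsilon_n)q\Lambda}E_\Pi e^{\Lambda N}=e^{-\kappa n+o(n)}$. Let $\mathcal A$ be its part at distance at least $\epsilon$ from $(\eta^0,h^0)$. On $\mathcal A$, the point $(s\eta_J,sh)$ of Lemma 4 is at distance at least $\epsilon/2$ from $(\eta^0,h^0)$. By Lemma 4 and (13),
$$Z(\mathcal A)\le\exp[n\{\ell(r)-\kappa-c_{\epsilon/2}\}+o_P(n)]=o_P(Z).\qquad∎$$

**Proof of Corollaries 1 and 2**

Suppose that $p\alpha\le A$. In (6), $\tau=\sum\xi_j\sim\text{Ga}(p\alpha,1/2)$ and $E(\|\eta\|^2\mid\xi)\le2\tau^2$. By Markov's inequality, for $0<x\le1$,
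$$\Pi(\|\eta\|^2\le4x)\ge\tfrac12\Pr(\tau\le\sqrt x)\ge cx^{A/2}.\tag{23}$$
Thus (11) holds with $t=1/q$, for which $\Lambda=\log p$. Parts (i) and (ii) of Theorems 2 and 3 used tuning only through (11), so they apply.

Under (A2), $\log p\sim\log n$ along any subsequence with $q\ge cn/\log n$. Theorem 2(i) with small $r$, and Theorem 2(ii), give Corollary 1. Theorem 3(ii) gives the collapse in Corollary 2.

For the consistency statement, (22) holds because $\log q\ge cL$. It remains to verify (9). For $\alpha\le1$, restricting the mixture (6) to $|x|\le\xi_j\le2|x|$ shows that the density of $\eta_j$ satisfies
$$f(x)\ge c_B\,\alpha|x|^{\alpha-1},\qquad0<|x|\le B.\tag{24}$$
Let $u=\epsilon/(4\sqrt q)$ and $p\alpha\asymp1$, so that $u^\alpha\to1$. With either prescribed sign, the event $|\eta_j|\in[|v_j|+u,|v_j|+2u]$ has probability at least $cu/\{p(|v_j|+2u)\}$. Multiply over the support as in the proof of Theorem 1, and use (23) off the support. This gives (9), and the proof of Theorem 3(iii) applies.

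Finally, we verify the order of the tuned value stated in Section 5. If $p\alpha\to0$, then $E\|\eta\|^2=8p\alpha(\alpha+1)\to0$. If $p\alpha\to\infty$, then (24) and stochastic monotonicity in $\alpha$ give $\Pi(|\eta_j|>1)\ge c\min(\alpha,1)$, so $W\to\infty$ in probability. In both cases the tuning error tends to one. At $\alpha=1/p$, (23) and (24) keep $\Pi(W\le d_{\min})$ away from zero and one, so the tuning error stays bounded away from one. Any minimizer of (5) therefore has $p\alpha\asymp1$. ∎
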